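# Structural polyhedral stability of unitary biochemical networks is decidable in polynomial time: a classification of finite generalised Petri nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchini, Devia and Giordano proved that a unitary reaction network has a structural polyhedral Lyapunov function exactly when its generalised Petri net is finite. We determine all the finite nets. Each strongly connected block must either transfer tokens between species or, dually, copy extents between reactions, subject to a rank condition, and the paths between blocks must obey one further rule. Neither reversibility nor connectivity is assumed. With $n$ species and $q$ transitions, the conditions can be checked in $O(nq^2)$ arithmetic operations. The classification applies to the semigroup generated by any finite family of projections onto hyperplanes of $\mathbb R^n$. It also shows that deciding whether a given number of black holes can make a unitary net finite is NP-complete.

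## I. Introduction and Motivation

A structural Lyapunov function certifies the stability of a reaction network for all monotone kinetics at once. Polyhedral Lyapunov functions (PLFs) of this kind were developed in concentration coordinates in [2] and in rate coordinates in [3].

For unitary networks, the main theorem of [1] identifies the existence of a PLF with the finiteness of a generalised Petri net (GPN), or equivalently of a matrix semigroup. It does not say which nets are finite. This is left to an iteration that generates reachable markings and may never stop.

Several sufficient conditions are known. They cover compartmental systems [4], networks with max–min functions [3], and networks obtained through certain graph modifications [5]. The closest result is [6, Theorem 1]. It proves weak contractivity of reversible non-catalytic networks whose stoichiometric matrix, up to scaling and repetition of rows, has entries $0,\pm1$ and at most two nonzero entries per column, or per row. Further computational tests are given in [7].

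On the algebraic side, finiteness of a rational matrix semigroup was recently shown to be in PSPACE [8]. Polynomial algorithms are known for groups and for nonnegative integer matrices (see [8]), but the matrices of a GPN are singular and have entries of both signs. They are projections onto hyperplanes. Fayers [9] classified the irreducible finite monoids generated by such projections on $\mathbb C^2$ and on $\mathbb R^3$.

This paper contributes the following.

- We characterise finiteness for every finite family of real hyperplane projections, in any dimension, reducible or not (Section III).
- For unitary networks, this gives an exact polynomial-time test for the existence of a structural PLF (Section IV-A).
- For strongly connected unitary networks restricted to a stoichiometric class, the two patterns of [6] are necessary as well as sufficient, even with irreversible reactions (Section IV-B).
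- We list the irreducible finite real projection monoids (Section IV-C), and show that choosing black holes is NP-complete (Section IV-D).

The two stable patterns are known. The main work is to prove that no others exist and to determine how they can be interconnected.

## II. Problem Formulation

Consider the system $\dot x=Sg(x)+g_0$, with $x\in\mathbb R^n_+$ and constant influx $g_0$. The network is *unitary* if $S$ has entries in $\{0,\pm1\}$, and each rate $g_k$ is an increasing function of exactly those $x_j$ for which $S_{jk}=-1$. These species are its *reactants*. Reactions without reactants are included in $g_0$.

As in [1], [2], deviations from an equilibrium satisfy the differential inclusion
$$\dot z=BD(t)Cz, \tag{1}$$
where $D(t)$ is a positive diagonal $q\times q$ matrix. Each pair formed by a reaction $k$ and one of its reactants $j$ gives a column $B_i=S_k$ and a row $C_i^\top=e_j^\top$. Thus $C_i^\top B_i=-1$. A *structural PLF* is a polyhedral norm that is non-increasing along (1) for every $D(\cdot)$.

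Let $\mathcal F=\{\Phi_i=I+B_iC_i^\top\}$, and let $\Pi(\mathcal F)$ be the set of all products of these matrices, including $I$.

**Theorem 1** ([1, Theorem 2], together with [2]). *For a unitary network, the following are equivalent:*

1. *every integer marking of the GPN has a finite reachable set;*
2. *$\Pi(\mathcal F)$ is finite;*
3. *Procedure 1 of [1] stops;*
4. *a structural PLF exists.*

The link with Lyapunov functions comes from the identity $e^{tB_iC_i^\top}=e^{-t}I+(1-e^{-t})\Phi_i$. A norm is non-increasing along (1) exactly when no $\Phi_i$ increases it.

Our classification needs only the following hypothesis.

**Assumption 1.** The matrices $B\in\mathbb R^{n\times q}$ and $C\in\mathbb R^{q\times n}$ satisfy $C_i^\top B_i=-1$ for all $i$.

Write $b_i=-B_i$ and $c_i=C_i^\top$, so that
$$\Phi_i=I-b_ic_i,\qquad c_ib_i=1 .$$
Repeated matrices are discarded, and each remaining index is called a *transition*. *Firing* $i$ at the state $x$ subtracts the *displacement* $(c_ix)b_i$ from $x$. The number $c_ix$ is the *amount* fired. Rescaling $(b_i,c_i)$ to $(\lambda b_i,c_i/\lambda)$ does not change $\Phi_i$.

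## III. The Structure of Finite Generalised Petri Nets

### A. The graph of the net and the main result

We use a variant of the directed species–reaction graph [10] in which proportional vectors are identified.

**Definition 1.** The *places* are the distinct lines spanned by the $c_i$, and the *reactions* are the distinct lines spanned by the $b_i$. Choose nonzero representatives $c_v$ and $b_r$.

A place $v$ and a reaction $r$ are joined by an edge if $c_vb_r\ne0$. The edge is *two-way* if $v$ and $r$ come from the same transition. Otherwise it is *one-way*, directed from $r$ to $v$.

The strongly connected components are called *blocks*. An edge between different blocks is a *link*. The *degree* of a vertex is the number of its neighbours **in its own block**.

Transitions correspond bijectively to two-way edges, so each transition belongs to a block. For a block $K$, let $C_K$ have rows $c_v$, $v\in K$, and let $B_K$ have columns $b_r$, $r\in K$.

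**Definition 2.** Suppose that the representatives can be chosen so that $C_KB_K$ has entries in $\{0,\pm1\}$.

- $K$ is a *transfer block* if all its reactions have degree at most two and $\operatorname{rank}B'=\operatorname{rank}C_KB'$, where $B'$ collects the $b_r$ of degree two in $K$.
- $K$ is a *copy block* if all its places have degree at most two and $\operatorname{rank}C'=\operatorname{rank}C'B_K$, where $C'$ collects the $c_v$ of degree two in $K$.

**Definition 3.** An *outlet* is a reaction of degree one in a block whose reactions all have degree at most two. An *inlet* is a place of degree one in a block whose places all have degree at most two.

**Theorem 2.** *Under Assumption 1, $\Pi(\mathcal F)$ is finite if and only if both of the following hold:*

*(a) every block is a transfer block or a copy block;*

*(b) every directed path whose first and last edges are links, including a path made of one link, starts at an outlet or ends at an inlet.*

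**Remark 1 (Duality).** Transposing all the $\Phi_i$ preserves finiteness and reverses the graph. It exchanges places with reactions, transfer blocks with copy blocks, and outlets with inlets (compare [11]). Every statement below therefore has a dual, which we use freely.

### B. Interpretation of the result

For a unitary network, the places are the reactant species and the reactions are the columns of $S$ up to sign. The condition on the entries of $C_KB_K$ holds automatically.

In a transfer block, a firing moves the tokens of one place to another, possibly changing their sign, or removes them through an outlet. The rank condition says that a token returning to its place with its original sign leaves nothing behind.

In a copy block, write the total displacement as $\sum_r y_rb_r$. A firing overwrites one extent $y_r$ with plus or minus another, up to an offset, or resets it at an inlet.

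Condition (b) prevents a block that can fluctuate forever from feeding one that can accumulate those fluctuations.

### C. Cycles in a finite net

In this subsection and in the Appendix, $\Pi(\mathcal F)$ is assumed finite. Hence all orbits are finite, and every real eigenvalue of a product is $0$ or $\pm1$.

For distinct transitions, draw an *arrow* $j\to i$ if $c_ib_j\neq0$. A *chain* is a sequence of distinct transitions joined by consecutive arrows. Two transitions are *twins* if they share their place or their reaction. Twins have arrows in both directions.

A *chordless cycle* $(1,\dots,L)$, with $L\ge2$, has the arrows $1\to2\to\dots\to L\to1$ and no others among its members. We always rescale it so that
$$c_{a+1}b_a=-1\quad(1\le a<L),\qquad c_1b_L=-\kappa . \tag{2}$$
The *gain* $\kappa\neq0$ is the product of the numbers $-c_{a+1}b_a$ around the cycle, and is independent of the scaling.

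A *circuit* is a chordless cycle that is not a pair of twins. It is *positive* or *negative* according to its gain. Its places and reactions induce a cycle of length $2L$ in the graph.

A transition $i$ is *recurrent in* a set $J$ if some run using only $J$ returns to its initial state and fires $i$ with a nonzero amount. It is *co-recurrent in* $J$ if this holds for the transposed family.

**Lemma 1.** *A chordless cycle has gain $\pm1$. If the gain is $1$, then $\sum b_a=0$ or $\sum c_a=0$. In particular, a positive circuit has at least three members.*

*Every member of a circuit is recurrent and co-recurrent in it. Twins with a common reaction are recurrent in their pair, and twins with a common place are co-recurrent in their pair.*

*Proof.* Put $z=\sum b_a$. Then $c_1z=1-\kappa$, and $c_az=0$ for $a>1$. If $c_1x=1$ and $c_ax=0$ for $a>1$, firing $1,\dots,L$ takes $x$ to $x-z$, and all amounts equal one.

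If $\kappa\ne1$, then $x=z/(1-\kappa)$ is an eigenvector of this product with eigenvalue $\kappa$. So $\kappa=-1$, and two rounds return to $x$.

Let $\kappa=1$. Evaluating a linear relation among the $c_a$ on the $b_a$ shows that its coefficients are equal. Hence, if $\sum c_a\neq0$, the $c_a$ are independent and such an $x$ exists. All the states $x-Nz$ are then reachable, so $z=0$.

In a positive circuit, firing $a+1$ and then $a$ takes $b_a$ to $b_{a+1}$, with indices modulo $L$. This gives recurrence.

Finally, suppose that $b_i=b_j$, and choose $x$ with $c_ix=1$ and $c_jx=0$. Firing $i$ and then $j$ returns to $x$. The remaining claims are dual. ∎

**Lemma 2.** *Let $J,H,J'$ be disjoint sets of transitions, with no arrow from $H$ to $J$. Let $i$ be recurrent in $J$, and consider a chain from $i$ to $j$ whose inner members lie in $H$.*

*(i) If $j\in H$, then $j$ is recurrent in $J\cup H$.*

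*(ii) If $j\in J'$ is co-recurrent in $J'$, there is an arrow from $J'$ to $J\cup H$.*

*Proof.* (i) Let $x_0,\dots,x_T=x_0$ be a run witnessing the recurrence of $i$. Consider states $x_t+y$, where $y$ is a combination of the $b_h$, $h\in H$. Allow two kinds of move: the next firing of the run, whose amount does not depend on $y$, and any firing in $H$.

Finitely many pairs $(t\bmod T,y)$ are reachable from $(0,0)$. Choose a strongly connected set of such pairs that is closed under all moves. Within it, $i$ fires with a nonzero amount. If $h'$ does so and $h'\to h\in H$, then $c_h$ is not constant on this set, so $h$ does too. By induction this holds for $j$. Since every move in the set lies on a closed run, $j$ is recurrent.

(ii) Suppose that there is no such arrow. By (i), we may replace $J$ with $J\cup H$ and assume $i\to j$. The periodic run then contains states $x,x'$ with $c_jx\ne c_jx'$. For any combination $y$ of the $b_h$, $h\in J'$, firings in $J$ can switch between $x+y$ and $x'+y$.

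Co-recurrence gives a row $f$ and a product $M$ of transitions in $J'$ such that $fb_j\ne0$ and $f\Phi_jM=f$. Starting from $x+y$, apply $M$, switch to $x'$, fire $j$, and switch back. This changes the value of $f$ by the nonzero constant $-(fb_j)\,c_j(x'-x)$. Repetition gives an infinite orbit. ∎

The next lemma is the first of two main technical steps. It is proved in the Appendix.

**Lemma 3.** *A strongly connected set of at least two transitions that contains no twins is a circuit.*

An *exit* of a circuit is a transition whose place is on the circuit and whose reaction is not. Dually, an *entrance* is a transition whose reaction is on the circuit and whose place is not.

**Lemma 4.** *An exit sends an arrow to at most one member of the circuit other than its twin. A positive circuit with an exit satisfies $\sum b_a=0$.*

*Proof.* Number the circuit so that the exit $l$ has $c_l=c_L$. If $a<L$ is the least index with $l\to a$, then $Z'=(a,\dots,L-1,l)$ is a circuit by Lemma 3. Hence $a$ is the only such index.

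Suppose that $\kappa=1$ and $z=b_1+\dots+b_L\ne0$. By Lemma 1, $c_1+\dots+c_L=0$. Applying this relation to $b_l$ shows that $a$ exists and that $c_ab_l=-1$. Thus $Z'$ is positive.

Put $z'=b_a+\dots+b_{L-1}+b_l$. Both $z$ and $z'$ are annihilated by $c_1,\dots,c_L$. Moreover $z'\ne z$:

- If $a=1$, then $z'-z=b_l-b_L\ne0$.
- If $a>1$, then $(c_a+\dots+c_L)b_{a-1}=-1$, so $z'=0$ by Lemma 1.

Firing $L,L-1,1,\dots,L-2$ takes $b_{L-1}$ to $z-b_{L-1}$. Firing $l,L-1,a,\dots,L-2$ takes $b_{L-1}$ to $z'-b_{L-1}$. Alternating the two sequences reaches $b_{L-1}+N(z-z')$ for every $N$, a contradiction. ∎

The second technical step is also proved in the Appendix.

**Lemma 5.** *No circuit has both an entrance and an exit.*

### D. Proof of Theorem 2

**Necessity.** Assume that $\Pi(\mathcal F)$ is finite. Call a vertex *branching* if its degree is at least three. We begin with three facts about a block.

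*(F1) Every one-way edge of the block lies on a circuit.* The edge lies on a simple directed cycle with at least four vertices. The place-to-reaction steps of any such cycle form a circuit, by Lemma 3.

*(F2) Given two edges of the block at a reaction $r$, some transition with reaction $r$ is recurrent, either in the pair formed by these edges or in a circuit through one of them.* If both edges are two-way, they are twins. Otherwise (F1) applies. Lemma 1 gives recurrence in both cases.

*(F3) No circuit contains both a branching reaction and a branching place.* A branching reaction on a circuit $Z$ has a neighbour $p$ in the block that is not on $Z$. Take a shortest directed path from $p$ to a place of $Z$. Its transitions, together with $Z$, form a strongly connected set properly containing a circuit. By Lemma 3, this set contains twins. The added transitions have distinct reactions and distinct places outside $Z$, so one of them is an entrance. Dually, a branching place gives an exit. Lemma 5 excludes having both.

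*Step 1: no block contains both a branching reaction and a branching place.*

Otherwise, choose such a pair $r,v$ at minimum undirected distance in the block, joined by a shortest path $P$. All inner vertices of $P$ have degree two. A circuit using an edge of $P$ would therefore contain all of $P$, contrary to (F3). By (F1), all edges of $P$ are two-way.

There is no directed path from $v$ to $r$ avoiding the edges of $P$. Indeed, a simple such path would form a simple directed cycle with $P$, and hence a circuit through $r$ and $v$.

Apply (F2) to two edges at $r$ outside $P$, obtaining a set $J$. Apply its dual at $v$, obtaining a set $J'$. Without using edges of $P$, every vertex of $J$ reaches $r$, and every vertex of $J'$ is reached from $v$. Hence these two vertex sets are disjoint, and they meet $P$ only at $r$ and at $v$, respectively. For the same reason there is no arrow from $J'$ to $J$.

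Let $H$ consist of the place-to-reaction steps of $P$, traversed from $r$ to $v$. Since inner vertices have degree two, there is no arrow from $H$ to $J$ or from $J'$ to $H$. This contradicts Lemma 2(ii).

*Step 2: condition (a).*

By Step 1 and duality, we may assume that all reactions of the block $K$ have degree at most two. Form a directed graph $\Gamma$ on its places. A transition $i$ at the place $t$, scaled so that $c_i=c_t$, gives an arc from $t$ to $h$ if its reaction has a second neighbour $h$ in $K$. The weight of this arc is $\sigma_i=-c_hb_i$.

The graph $\Gamma$ is strongly connected. Each of its simple cycles is a twin pair or a circuit, so the product of its weights is $\pm1$. We can therefore rescale the $c_v$ to make every $\sigma_i=\pm1$. Each arc then satisfies
$$C_Kb_i=e_t-\sigma_ie_h,$$
and each remaining transition has $C_Kb_i=e_t$. This proves the condition on the entries.

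Suppose first that the $c_v$, $v\in K$, are independent. Then every vector $\pm e_v$ is a value of $C_Kx$. For $\epsilon=\pm1$, firing the arc $i$ moves $\epsilon e_t$ to $\epsilon\sigma_ie_h$, with displacement $\epsilon b_i$. Each such move lies on a closed walk, obtained by going twice around a cycle of $\Gamma$. Every closed walk has total displacement zero, because it can be repeated. Hence there is a potential $\psi$ with
$$\epsilon b_i=\psi(\epsilon e_t)-\psi(\epsilon\sigma_ie_h).$$
Define a linear map $X$ by $Xe_v=\frac12(\psi(e_v)-\psi(-e_v))$. Then $b_i=XC_Kb_i$ for all arcs, so $K$ is a transfer block.

Suppose now that $\sum\lambda_vc_v=0$ is a nontrivial relation. Then $\lambda_t=\sigma_i\lambda_h$ along every arc. After changes of sign,
$$\textstyle\sum_{v\in K} c_v=0\quad\text{and}\quad\sigma_i=1\ \text{ for all arcs}. \tag{3}$$
If the $b_i$ sum to zero around every simple cycle of $\Gamma$, they are differences of a potential on $\Gamma$. As before, $K$ is a transfer block.

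Otherwise, some positive circuit of length $L$ has a nonzero sum. By Lemma 4 it has no exit. Its reactions have no further neighbours in $K$, so it contains every vertex of $K$. All places then have degree two, and $\operatorname{rank}C_K=\operatorname{rank}C_KB_K=L-1$. Thus $K$ is a copy block.

*Step 3: condition (b).*

Every reaction $r$ that is not an outlet has a transition that is recurrent in its block. For degree at least two, this is (F2).

If $r$ has degree one, its block contains a branching reaction, and hence no branching place. Let $P$ be a shortest undirected path in the block from a branching reaction $r'$ to $r$. Its inner vertices have degree two and $r$ has degree one, so no circuit uses its edges. These edges are therefore two-way. Apply (F2) to two other edges at $r'$, and then Lemma 2(i) along $P$.

Dually, every place that is not an inlet has a transition that is co-recurrent in its block.

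Suppose that a path violates (b). Let $J$ and $J'$ be the transitions of its first and last blocks, and let $H$ be its place-to-reaction steps. There are no arrows from $H$ to $J$, or from $J'$ to $J\cup H$. This contradicts Lemma 2(ii).

**Sufficiency.** Assume (a) and (b), and scale each block as in Definition 2.

*Step 4: each block generates a finite semigroup $\Pi_K$.*

By duality, it suffices to treat a transfer block. Under firings in $K$, the vector $u=C_Kx$ evolves autonomously. For a fixed firing sequence, the amounts and the total displacement are linear in the initial $u$.

If initially $u=e_v$, then $u$ remains a signed unit vector until an outlet fires with a nonzero amount. After that, $u=0$. The rank condition gives a linear map $X$ with $b_r=XC_Kb_r$ for all reactions of degree two. The total displacement is therefore $X(e_v\pm e_w)$, possibly plus one term $\pm b_r$. There are finitely many such vectors, so $\Pi_K$ is finite.

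The same argument shows that, from any initial state, the number of nonzero outlet firings is at most the number of places of $K$. This bound does not use the rank condition, so it holds in every block that has outlets.

*Step 5: interconnection.*

Fix $x(0)$ and order the blocks so that links go forward. Let $d_K(k)$ be the total displacement caused by $K$ up to step $k$. Call $K$ *driven* if it is reached by a path that starts with a link from a reaction that is not an outlet. Otherwise call it *quiet*.

We prove two claims by induction on the blocks, uniformly over all firing sequences:

- $d_K(k)$ belongs to a finite set;
- if $K$ is quiet, its outlets have a bounded number of nonzero firings.

The amounts fired in $K$ depend linearly on $x(0)$ and on the displacements caused by earlier blocks. Split these inputs into two parts.

The first part consists of $x(0)$ and the outlet firings of earlier quiet blocks. By induction, these are boundedly many impulses $y$, taken from a finite set. Each contributes a term $(I-M)y$ to $d_K$, with $M\in\Pi_K$, and causes boundedly many outlet firings in $K$.

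Let $\omega(k)$ be the total of all other displacements caused by earlier blocks. It also belongs to a finite set. If $K$ is quiet, then $C_K\omega=0$, and both claims follow. In general, (b) implies that $c_v\omega=0$ for each place $v\in K$ that is not an inlet.

It remains to treat a block with an inlet, whose places therefore all have degree at most two. Write the contribution of $\omega$ to $d_K$ as $\sum_{r\in K}y_rb_r$, with $y=0$ initially. Firing $(v,r)$ changes only $y_r$:

- if $v$ has a second neighbour $r'$ in $K$, the new value is $\pm y_{r'}$;
- if $v$ is an inlet, the new value is $\pm c_v\omega(k)$.

Thus all the $y_r$ stay in a finite set, which completes the induction.

The orbit of $x(0)$ is finite because $x(k)=x(0)-\sum_Kd_K(k)$. Applying this to a basis shows that $\Pi(\mathcal F)$ is finite. ∎

## IV. Consequences of the Classification

### A. A polynomial-time test

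**Corollary 1.** *Under Assumption 1, finiteness of $\Pi(\mathcal F)$ can be decided in $O(nq^2)$ arithmetic operations, and in polynomial time for rational data. For a unitary network, the same test decides every property in Theorem 1.*

*Proof.* Finding proportional rows and columns and computing $CB$ cost $O(nq^2)$. Blocks, degrees and condition (b) are obtained by graph searches in $O(q^2)$ steps. To check the condition on the entries, normalise them along a spanning tree of each block and inspect the remaining edges. The ranks for a block with $q_K$ transitions cost $O(nq_K^2)$. Rational Gaussian elimination has polynomial bit complexity. ∎

### B. Stoichiometric compatibility classes

Call a network *strongly connected* if the following directed graph is: each species points to the reactions in which it is a reactant, and each reaction points to all the species it changes. Let $S'$ be obtained from $S$ by deleting columns that are repeated up to sign. Let $\bar S$ be obtained from $S'$ by doing the same with rows.

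**Corollary 2.** *For a strongly connected unitary network, the restriction of (1) to $\operatorname{Im}S$ has a structural PLF if and only if $\bar S$ has at most two nonzero entries in every column, or at most two in every row. In the two cases one can take, respectively,*
$$V(z)=\sum_{v\text{ a row of }\bar S}|z_v|,\qquad V(z)=\min\{\|y\|_\infty: z=S'y\}.$$

*Proof.* A PLF bounds the restricted semigroup. This semigroup preserves the lattice generated by the columns of $S$, so it is finite. Its graph is a single block, whose places and reactions are the rows and columns of $\bar S$. Theorem 2 gives the stated alternative.

Conversely, in the first case a firing moves one retained coordinate to another, up to sign, or erases it. In the second case it replaces some $y_r$ with $\pm y_{r'}$ or with $0$. Neither operation increases the corresponding norm. ∎

### C. Irreducible projection monoids

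**Corollary 3.** *A nonempty finite family of hyperplane projections acting irreducibly on $\mathbb R^n$ generates a finite monoid if and only if, up to similarity and transposition of the whole family, one of the following holds:*

1. *each member sends one basis vector $e_t$ of $\mathbb R^n$ to $\pm e_h$, $h\ne t$, or to $0$, and fixes the others;*
2. *each member is the restriction, to the zero-sum hyperplane of $\mathbb R^{n+1}$, of a map that sends one $e_t$ to another $e_h$ and fixes the other basis vectors.*

*Proof.* Both kinds of family generate finite monoids.

Conversely, take a block $K$ with no outgoing link. The span of its reactions is invariant, so it is $\mathbb R^n$. Places outside $K$ vanish on this span, so $K$ is the only block. The subspace $\ker C_K$ is also invariant, and hence zero.

By duality, assume that $K$ is a transfer block, and use the coordinates $C_Kx$. Independent rows give the first case. Otherwise, as in Step 2, (3) is the only relation among the rows up to a factor, and we obtain the second case. ∎

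### D. Choosing black holes

Turning a species into a *black hole* [1] deletes its coordinate and the transitions that read it.

**Corollary 4.** *Given a unitary network and an integer $p$, it is NP-complete to decide whether at most $p$ black holes can make the GPN finite.*

*Proof.* Membership in NP follows from Corollary 1. For hardness we use directed feedback vertex set [12].

Given a loopless directed graph on $N>p$ vertices, introduce a species $X_u$ for each vertex, and species $Y_1,\dots,Y_N$. Include the reaction $X_u\to X_w+Y_j$ for every arc $(u,w)$ and every $j$.

Some $Y_j$ survives any choice of $p$ black holes. If the surviving $X_u$ contain a directed cycle, a circulating token fills $Y_j$ without bound. Otherwise each block consists of one place and its outlets, and the net is finite by Theorem 2. ∎

## V. Examples of Reaction Networks

**Example 1 (The rank condition).** The network of [1, Example 4] has the reactions
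$$X_1+X_2\to X_3+X_4,\qquad X_4\to X_2,\qquad X_1+X_3\to\emptyset .$$
It is a single block with a reaction of degree four. Its four places have degree two and are independent, but there are only three reactions. Hence it is neither a transfer nor a copy block, and the GPN is infinite.

If $X_4$ is a black hole, only $X_1$ and $X_3$ have degree two. Their stoichiometric rows $(-1,-1)$ and $(1,-1)$ are independent, so we obtain a copy block. Both conclusions agree with [1].

**Example 2 (The path condition).** Consider
$$X_1+X_2\to X_3,\qquad X_3\to X_4\to\emptyset,\qquad X_3\to\emptyset .$$
All three blocks are transfer blocks. The link from the first reaction to $X_3$ joins two vertices of degree two, so (b) fails. Removing $X_3\to\emptyset$ makes $X_3$ an inlet, and the net becomes finite.

**Example 3 (Transcription).** The eleven-species model of [1, Example 8] is
$$X_1\rightleftharpoons X_2\rightleftharpoons X_3,\quad X_3+X_4\rightleftharpoons X_5\to X_6\to X_4+X_7,\quad X_7\to\dots\to X_{11}\to X_1 .$$
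A PLF was found there only after pinning $X_4$. On $\mathbb R^{11}$ the net is indeed infinite: its single block has branching reactions, and eleven independent places of degree two against ten reactions. However, each row of $\bar S$ has two nonzero entries. Corollary 2 therefore gives a PLF on every stoichiometric class without pinning.

## VI. Concluding Discussion

Theorem 2 replaces the exploration of a generalised Petri net with conditions on degrees, ranks and paths. For unitary networks it settles exactly when the inclusion (1) has a structural PLF.

Two limits should be kept in mind. For non-unitary networks, after normalising $C_i^\top B_i=-1$, finiteness is sufficient for a PLF but is not necessary. For instance, the reactions $2X_1\to X_2$ and $X_2\to X_1$ generate an infinite semigroup that does not increase the $1$-norm. Also, failure of the test concerns the inclusion (1), and does not by itself imply instability of the nonlinear system for any fixed kinetics.

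## Appendix

### A. Negative circuits

Let $Z=(1,\dots,L)$ be a negative circuit, scaled as in (2). Extend the indices to $\mathbb Z$ by $b_{a+L}=-b_a$ and $c_{a+L}=-c_a$, so that $c_{a+1}b_a=-1$ for every $a$. Define
$$\tau_a=\tfrac12(b_a+\dots+b_{a+L-1}),\qquad f_w=c_{w-L+1}+\dots+c_w .$$
The state $\tau_a$ carries a single token on the circuit: $c_a\tau_a=1$, and $c_w\tau_a=0$ for $a<w<a+L$. Consequently,
$$\Phi_a\tau_a=\tau_{a+1}=\tau_a-b_a,\qquad f_w-f_{w-1}=2c_w,\qquad f_w\tau_a=1\quad(a\le w<a+L). \tag{4}$$

An *ear* of a circuit is a chain $k_1\to\dots\to k_\nu$ outside it such that:

- $k_1$, and no other member, receives arrows from the circuit;
- $k_\nu$, and no other member, sends arrows to the circuit;
- there is no arrow $k_s\to k_{s'}$ with $s'>s+1$.

**Lemma 6.** *For a negative circuit, the following hold.*

*(i) For all $M\in\Pi(\mathcal F)$ and all $a,w$, we have $|c_wM\tau_a|\le1$ and $|f_wM\tau_a|\le1$.*

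*(ii) For any transition $k$, the numbers $\gamma_a=c_k\tau_a$ and $F_w=f_wb_k$ satisfy $\gamma_aF_w\ge0$ whenever $a\le w<a+L$.*

*(iii) Every ear has exactly one member.*

*Proof.* (i) Use the norm $\|x\|=\max_{M\in\Pi(\mathcal F)}\|Mx\|_\infty$, which no firing increases, and its dual norm for rows. By (4), $\|\tau_a\|$ is independent of $a$. Firing $w+1,\dots,w+L-1$ takes $b_w$ to $2\tau_w$. Therefore
$$2\|\tau_a\|\,\|c_w\|\le\|b_w\|\,\|c_w\|=\|I-\Phi_w\|\le2 .$$
This gives the first bound. The second follows because $f_w=c_w\Phi_{w-1}\cdots\Phi_{w-L+1}$.

(ii) Apply (i) to $f_w\Phi_k\tau_a=1-F_w\gamma_a$.

(iii) Suppose that $\nu\ge2$. By (4), we can choose $a$ and $w$ with $c_{k_1}\tau_a\ne0$ and $f_wb_{k_\nu}\neq0$. Firing $k_1,\dots,k_{\nu-1}$ takes $\tau_a$ to a state $\tau_a+y$, where $c_1y=\dots=c_Ly=0$ and $c_{k_\nu}y\ne0$. One turn around $Z$ then gives $-\tau_a+y$.

Firing $k_\nu$ at these two states produces the $f_w$-values $\pm1-(c_{k_\nu}y)(f_wb_{k_\nu})$. One of them violates (i). ∎

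### B. Proof of Lemma 3

Take a counterexample $W$ with as few members as possible. A shortest cycle in $W$ is a circuit $Z\neq W$. A shortest chain in $W\setminus Z$ leading from $Z$ back to $Z$ is an ear $P_3=(k_1,\dots,k_\nu)$. By minimality, $W=Z\cup P_3$.

Let $P_2$ be a shortest subchain of $Z$ whose first member receives an arrow from $k_\nu$ and whose last member sends one to $k_1$. These are the only arrows between $P_2$ and $P_3$. Put $P_1=Z\setminus P_2$.

Suppose that $P_1$ is empty, and number $Z$ along $P_2$. Then $c_{k_1}\sum b_a\ne0$ and $(\sum c_a)b_{k_\nu}\ne0$. So $Z$ is negative, and $\nu=1$. For $k=k_1$, (4) gives $\gamma_1=\dots=\gamma_L\ne0$ and $F_1=\dots=F_L\ne0$. Lemma 6(ii) requires both $\gamma_1F_1\ge0$ and $\gamma_2F_{L+1}=-\gamma_1F_1\ge0$, which is impossible.

Thus $P_1$ is nonempty, and $P_2\cup P_3$ is a circuit by minimality. There is no arrow from $k_\nu$ to a member of $P_1$ other than the first, and none to $k_1$ from a member of $P_1$ other than the last. Either would give a proper strongly connected subset of $W$ that properly contains this circuit.

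Hence $W$ consists of three chains. The only arrows within a chain are the consecutive ones, and every arrow between chains goes from a last member to a first member. Both $P_1\cup P_2$ and $P_2\cup P_3$ are circuits, and $P_1\cup P_3$ may be one. Call a chain *long* if it has at least two members. By Lemma 1, if two chains form a positive circuit, at least one is long.

*Case 1: two of the chains form a negative circuit.*

Rename them $Q'=(1,\dots,\ell)$ and $Q''=(\ell+1,\dots,L)$. The third chain is an ear, so it is a single transition $k$. By (4), $\gamma_a$ and $F_a$ have constant values $\gamma',F'$ on $Q'$ and $\gamma'',F''$ on $Q''$. Neither $\gamma$ nor $F$ vanishes identically.

By Lemma 6(ii), the four numbers
$$\alpha'=\gamma'F',\qquad\alpha''=\gamma''F'',\qquad\beta'=\gamma'F'',\qquad\beta''=-\gamma''F'$$
are nonnegative. Since $\alpha'\alpha''=-\beta'\beta''$, we have $\alpha'\alpha''=0$. If $Q'$ is long, then $\gamma_2F_{L+1}=-\alpha'\ge0$, so $\alpha'=0$. Likewise, $\alpha''=0$ if $Q''$ is long.

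By (4), the gains of $Q'\cup\{k\}$ and $Q''\cup\{k\}$ are
$$\begin{aligned}\kappa'&=\tfrac12(F'+F'')(\gamma'-\gamma'')=\tfrac12(\alpha'-\alpha''+\beta'+\beta''),\\ \kappa''&=\tfrac12(F''-F')(\gamma'+\gamma'')=\tfrac12(\alpha''-\alpha'+\beta'+\beta''),\end{aligned}$$
where zero means that the cycle is absent.

If $\alpha'>0$, then $\alpha''=0$ and $\kappa'>0$. Then $Q'$ is long, a contradiction. So $\alpha'=0$, and similarly $\alpha''=0$.

Starting the numbering at $Q''$ if necessary, we have $\gamma''=F'=0$. Then $\kappa'=\kappa''=\beta'/2>0$. Both gains therefore equal one, and both chains are long. Rescale $k$ so that $\gamma'=1$ and $F''=2$. This gives
$$c_{\ell+1}b_k=c_kb_\ell=1,\qquad c_\ell b_k=c_kb_{\ell+1}=0 .$$
Firing $k,\ell+1,\ell,k$ now yields
$$\tau_\ell\mapsto\tau_\ell-b_k\mapsto\tau_\ell-b_k+b_{\ell+1}\mapsto\tau_{\ell+1}-b_k+b_{\ell+1}\mapsto\tau_{\ell+1}+b_{\ell+1}.$$
The final value of $c_{\ell+1}$ is $2$, contrary to Lemma 6(i).

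*Case 2: every circuit formed by two of the chains is positive.*

Scale each chain so that $c_jb_i=-1$ for consecutive members $i\to j$. Put
$$\hat b_s=\sum_{i\in P_s}b_i,\qquad\hat c_s=\sum_{i\in P_s}c_i,\qquad G_{ss'}=\hat c_s\hat b_{s'} .$$
Then $G_{ss}=1$. For $s\ne s'$, the product $G_{ss'}G_{s's}$ is the gain of $P_s\cup P_{s'}$, or zero if this set is not a circuit. By rescaling whole chains, we arrange that $G_{12}=G_{21}=G_{23}=G_{32}=1$.

Lemma 1 gives $\hat b_1=\hat b_2$ or $\hat c_1=\hat c_2$. Hence one of $G_{31},G_{13}$ equals one, and the other is zero or one. So $G$ is nonnegative and has an eigenvector $\xi$ with eigenvalue $\rho\ge1+\sqrt2$.

Let $x=\sum\xi_s\hat b_s$. The first member of $P_s$ reads the amount $\rho\xi_s$ at $x$, and all other members read zero. In particular $x\neq0$. Fire the transitions in this order:

1. the first members of the long chains;
2. the one-member chains, so that none affects one fired later;
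3. the remaining members of each long chain, in order.

The second stage is possible because two one-member chains cannot form a positive circuit, so there are at most two of them, joined by at most one arrow. Every member of $P_s$ fires with amount $\rho\xi_s$. Thus $x$ is mapped to $(1-\rho)x$, with $1-\rho<-1$. This contradicts finiteness. ∎

### C. Proof of Lemma 5

Suppose that $Z=(1,\dots,L)$ has an entrance $k$ and an exit $l$. Number and scale so that $b_k=b_L$ and $c_l=c_h$, where $1\le h\le L$. Put $H=\{1,\dots,h-1\}$. The chain
$$W=(k,1,\dots,h-1,l)$$
contains no twins. We first note:

$(*)$ *If $a\to k$ for some $a\in H$, then $l$ sends no arrow to $H\cup\{k\}$.*

Indeed, by Lemma 3, $(k,1,\dots,a)$ is a circuit and is an entire strongly connected component of $W$. An arrow from $l$ back into $W$ would make the component of $l$ a second circuit, further along the chain. This contradicts Lemma 2(ii).

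*Case 1: $h<L$.*

Suppose that $a\to k$ with $a\in H$. By the dual of Lemma 4, there is no arrow $h\to k$. Together with $(*)$, this shows that $\{h,l\}$ sends no arrow to $H\cup\{k\}$. Lemma 2(ii), with $J=\{k,1,\dots,a\}$ and $J'=\{h,l\}$, gives a contradiction. So there is no arrow from $H$ to $k$. Dually, there is none from $l$ to $H$.

For $s\in\{L,k\}$ and $s'\in\{h,l\}$, consider the chain $(s,1,\dots,h-1,s')$. If $s'\to s$, it is a circuit with both an entrance and an exit, and we let $\kappa_{ss'}$ be its gain. Otherwise put $\kappa_{ss'}=0$. By Lemma 2(ii), applied to the pairs $\{L,k\}$ and $\{h,l\}$, these four numbers are not all zero.

Replace $Z$ by one of these circuits, choosing a positive one if possible, and renumber and rescale as in (2). Now $h=L-1$.

If $Z$ is positive, Lemma 4 and its dual give $\sum b_a=0$ and $\sum c_a=0$. The first equality implies $c_kb_h=-1$. So $(1,\dots,h,k)$ is also a positive circuit with an entrance, and $c_1+\dots+c_h+c_k=0$. Hence $c_k=c_L$, which is false.

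Thus $\kappa_{Lh}=-1$, and $\kappa_{ss'}=c_sb_{s'}\in\{0,-1\}$ for all four pairs. For states with $c_ax=0$ for all $a\in H$, record the triple $(c_Lx,c_kx,c_hx)$. The following moves preserve this set of states:

- $R_s$, which fires $s,1,\dots,h-1$, subtracts $(c_sx)(1,1,1)$ from the triple;
- firing $s'$ subtracts $(c_hx)(\kappa_{Ls'},\kappa_{ks'},1)$.

Suppose that $\kappa_{kh}=-1$. Choose any state with $(c_L-c_k)x=1$ and fire $1,\dots,h$. The result has a triple $(t+1,t,0)$. The sequence $R_k,h$ replaces $t$ with $-t$, and the sequence $R_L,h$ replaces $t$ with $-t-2$. Alternating them gives an infinite orbit. Hence $\kappa_{kh}=0$ and, dually, $\kappa_{Ll}=0$.

Put $\delta=\kappa_{kl}\in\{0,-1\}$. The vectors $(1,1,1)$, $(-1,0,1)$ and $(0,\delta,1)$ are independent, so every triple is realised by some state. The sequence $R_L,l,R_k,h$ gives
$$(1,0,0)\mapsto(0,-1,-1)\mapsto(0,\delta-1,0)\mapsto(1-\delta,0,1-\delta)\mapsto(2-2\delta,0,0).$$
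Since $2-2\delta\ge2$, repetition gives an infinite orbit.

*Case 2: $h=L$.*

Here $k\to l$. An arrow $l\to k$ would make $W$ strongly connected with a proper two-cycle, contrary to Lemma 3. By $(*)$ and duality, we may also assume that there is no arrow from $H$ to $k$. Then $c_k\sum b_a=1$, so $Z$ is negative by Lemma 4.

The exit $l$ sends at most one arrow to $H$. If $l\to a\in H$, let $\kappa'=-c_ab_l$, which is the gain of the circuit $(a,\dots,L-1,l)$. Otherwise let $\kappa'=0$.

Suppose that $\kappa'\le0$. For states annihilated by $c_1,\dots,c_{L-1}$, record the pair $(c_Lx,c_kx)$. Firing $1,\dots,L-1$ from $b_l$ gives the pair $(1-\kappa',0)$, so $(1,0)$ is realised by some state. Now fire $L$, $l$ and $k$, following each of them with $1,\dots,L-1$:
$$(1,0)\mapsto(-1,-1)\mapsto(-\kappa',-1)\mapsto(2-\kappa',0).$$
Repetition gives an infinite orbit.

Finally, suppose that $\kappa'=1$. Then $a\le L-2$ by Lemma 1. Since $c_k\tau_{L-1}=\frac12$, firing $k$ and then $l$ takes $\tau_{L-1}$ to
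$$x=\tau_{L-1}-\tfrac12b_L+\tfrac12b_l .$$
The row $f_{L-2}=c_1+\dots+c_{L-2}-c_{L-1}-c_L$ takes the values $-1$, $0$ and $-2$ on $\tau_{L-1}$, $b_L$ and $b_l$, respectively. Hence $f_{L-2}x=-2$, contrary to Lemma 6(i). ∎
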